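# Order-Optimal Linear Caching for Zero-Forcing Cooperative MIMO Video Streaming with Finite Playback Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, to within absolute constant factors, the multiplexing gain that linear relay caches can provide for real-time video under zero-forcing cooperative MIMO (CoMP). An $M$-antenna base station and $N$ single-antenna relays serve $K\ge M+N$ users over a block fading channel. The library has at least $2K$ videos, and the relays together store the equivalent of $t$ copies of it, where $2\le t\le N$. Each playback buffer holds $T$ fading slots of video, and the number of symbols per slot is unrestricted. The optimal gain is
$$\Theta\Big(\min\big\{M+N,\ M+t\ln(eK/t)+\sqrt{t\ln T}\,\big\}\Big).$$
It is attained by a *polynomial-coded cache*, which obtains the factor $\ln(eK/t)$ over replication within a single fading slot. The matching upper bound covers every linear placement, including coding across videos, and every zero-forcing schedule, even with knowledge of future channels. It rests on a new estimate of how many cached signals can be nulled at a given set of users.

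**Index Terms**—Wireless video streaming, coded cache placement, CoMP, zero-forcing, playback buffer, multiuser diversity.

## I. Introduction

Cooperative MIMO (CoMP) lets distributed antennas serve many users at once, provided that the antennas share the payload. Liu and Lau [1] observed that for video this sharing can be done in advance. A relay (RS) caches parity bits of popular videos, and later joins the base station (BS) in zero-forcing (ZF) transmission without a payload backhaul. In their design the cooperating nodes hold the *same* bits. With an $M$-antenna BS and $t$ copies of the library spread over single-antenna RSs, such replication serves $M+t$ users at a time.

How much more can a better cache data structure provide when the video must arrive in real time? Later work treats two extremes. The schemes in [2]–[5] use asymptotic interference alignment, and $N$ transmitters then obtain a gain of order $N$ from a single copy of the library. These schemes need either a very large number of fading realizations or number-theoretic modulation. At the other extreme, for uncoded placement and one-shot linear delivery, [6] shows that $t$ copies give a gain between $t$ and $2t$ when there are enough users. That bound does not apply to coded caches. The related lower bounds on channel diversity for alignment [7] and on sub-packetization for storage codes [8] concern operation at or very near the optimum, and do not determine the order of the gain.

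In this paper we keep the ZF physical layer and the playback buffers of [1], and we optimize over all linear cache data structures. Under the assumptions of Theorem 1, the optimal gain is of order
$$M+t\ln(eK/t)+\sqrt{t\ln T},$$
until it reaches the number of antennas. Here $K$ is the number of users and $T$ is the buffer length in fading slots. Suppose that the numbers of users and RSs are comparable, that $M\le t$, and that each RS caches a fraction $q$ of the library. Then, for every $T\le e^t$, the best design obtains a fraction $\Theta(q\ln(e/q))$ of the full CoMP gain. Replication obtains $\Theta(q)$.

Three difficulties have to be overcome.

- **Placement precedes the channel.** RSs holding different coded symbols must cancel interference for a channel that was unknown when the symbols were stored.
- **Scheduling creates diversity.** Even in one slot, a user can be grouped with other users in exponentially many ways, and each grouping offers different ZF signals. An upper bound must control their joint span.
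- **The code dimension is unbounded.** A slot may carry arbitrarily many symbols, so the upper bound must control a *fraction* of the cached dimensions, uniformly in their number.

Our scheme stores coefficients of polynomials and uses the changing user groups as interpolation points. Polynomials in channel gains originate in [9] and were applied to storage repair in [10]. Channel-independent operations on their coefficients appear in [11], [12], and our product of interpolation sets resembles [13].

For the upper bound we prove the following. After a small, heavily replicated part of the library is removed, only a fraction $e^{-\Omega(r^2/t)}$ of the cached dimensions can be nulled at $r$ users, once $r$ exceeds a constant times $t\ln(eN/t)$. The proof starts from Forster's scaling method [14] (see [15] for the use of scaling in rank bounds). It then proves a decay estimate for Hermite expansions.

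*Notations:* $[n]=\{1,\dots,n\}$, $\mathbf e_m$ is the $m$-th unit vector, and $\dagger$ is the adjoint. All vector spaces are complex. The constants in $\Theta(\cdot)$ are absolute.

## II. System Model

This section describes the network, the caches, the physical layer and the playback buffers.

### A. Network Architecture

A BS with $M\ge1$ antennas and $N$ single-antenna RSs serve $K$ single-antenna users. The BS has the whole library, and each RS has only its cache. Time is divided into slots of $\nu$ channel uses. In slot $\tau$, the channel of user $k$ is a row vector $\mathbf h_k(\tau)\in\mathbb C^{M+N}$.

**Assumption 1 (Channel model).** The channel is constant within a slot. The coefficients of any finite number of slots have a joint density.

This includes the i.i.d. Rayleigh model of [1].

The library has $L\ge 2K$ videos of $F$ segments each, and one segment is played per slot. A *request profile* gives each user $k$ a video $\pi_k$ and a starting segment $\sigma_k$. Segment $\sigma_k+\tau-1$ is due in slot $\tau$, until the video ends.

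### B. Linear Cache Data Structure

A segment consists of $n$ symbols. As in [1], an ideal MDS code may first expand it into a larger finite number of symbols. Let $V_{l,\sigma}$ be the space of linear forms in the symbols of segment $\sigma$ of video $l$. Put $V_l=\bigoplus_\sigma V_{l,\sigma}$ and $V=\bigoplus_lV_l$.

Any $n$ independent forms in $V_{l,\sigma}$ are deemed sufficient to play the segment. This convention only strengthens the upper bound, and our scheme has $\dim V_{l,\sigma}=n$.

The cache of RS $m$ is a subspace $U_m\subseteq V$, chosen before the requests and channels are known, with
$$\sum_{m=1}^N\dim U_m\le t\,nLF. \tag{1}$$
Thus $t$ is the number of library copies, and $q=t/N$ is the average cached fraction per RS. Coding across segments and across videos is allowed.

### C. Zero-Forcing CoMP

In each channel use, the scheduler selects a group $\mathcal G$ of users and a signal
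$$\mathbf x\in V^M\times U_1\times\dots\times U_N$$
such that
$$\mathbf h_k(\tau)\,\mathbf x\in V_{\pi_k}\qquad\text{for all }k\in\mathcal G. \tag{2}$$
Each scheduled user therefore receives a linear form in its own video, free of interference. The other users discard this channel use. A user may solve for its symbols jointly from many received forms.

**Example 1 (Replicated cache).** Let $t\le N$ be an integer and $K\ge M+t$. If each symbol is stored at $t$ RSs, it can be sent from $M+t$ antennas and nulled at $M+t-1$ users. Groups of size $M+t$ can then be served.

### D. Playback Buffer Dynamics

Let $R_k(\tau)$ be the span of the forms received by user $k$ in slot $\tau$. The playback buffer is a subspace $B_k(\tau)\subseteq V_{\pi_k}$ with
$$B_k(\tau)\subseteq B_k(\tau-1)+R_k(\tau),\qquad \dim B_k(\tau)\le Tn,$$
where $T\ge1$ is an integer. The start-up content $B_k(0)$ may be any subspace of $V_{\pi_k}$ of dimension at most $Tn$. The segment due in slot $\tau$ is *played* if $B_k(\tau-1)+R_k(\tau)$ contains $n$ independent forms of that segment. Otherwise it is *missed*.

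## III. Problem Formulation and Main Result

**Definition 1 (Multiplexing gain).** The gain $G=Kn/\nu$ is achievable if, for arbitrarily large $F$, there is a placement satisfying (1) with the following property: for every request profile and almost every channel realization, some schedule misses no segment. The supremum of the achievable gains, over all $n$ and $\nu$, is denoted by $G^*$.

The definition lets the schedule depend on future channels. Our scheme uses only the current channel at the transmitters.

**Theorem 1 (Optimal gain).** *Consider the model of Section II with $2\le t\le N$ and $K\ge M+N$. Let*
$$\Gamma=\min\big\{M+N,\ M+t\ln(eK/t)+\sqrt{t\ln T}\,\big\}.$$
*Then $\Gamma/33\le G^*\le 2^{20}\,\Gamma$.*

The theorem follows from Theorems 2 and 4 below, as shown in Appendix F.

**Corollary 1 (Cache size versus buffer size).** *Assume in addition that $M\le t$ and $K\le2N$.*

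1. *If $T\le e^t$, then $G^*=\Theta\big(Nq\ln(e/q)\big)$.*
2. *Along any sequence of such systems, $G^*=\Omega(N)$ if and only if $t\,(N+\ln T)=\Omega(N^2)$.*

Both parts are immediate, because here $\Gamma=\Theta\big(\min\{N,\ Nq\ln(e/q)+\sqrt{t\ln T}\}\big)$.

**Remark 1 (Interpretation).** By part 1, enlarging the buffer from one slot to $e^t$ slots changes the gain by at most a constant factor. By part 2, a constant fraction of the full CoMP gain with $q\to0$ requires $(\ln T)/N\to\infty$. With a bounded number of library copies, $\ln T=\Omega(N^2)$ is necessary and sufficient.

## IV. Polynomial-Coded Cache

Fix integers $r\ge0$ and $s\ge1$ with $r+s\le N$. Let
$$Q=\binom{2s-2}{s-1}\le4^{s-1}$$
be the dimension of the space of homogeneous polynomials of degree $s-1$ in $s$ variables.

### A. Cache Data Structure

Let $\mathbf b_1,\dots,\mathbf b_r$ be row vectors of $s$ indeterminates each. A *block* of $n_0=sQ^r$ video symbols is read as the coefficients of $s$ polynomials $\xi_1,\dots,\xi_s$. Each polynomial is homogeneous of degree $s-1$ in every $\mathbf b_j$. The block is placed on $r+s$ RSs.

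- Systematic RS $p\in[s]$ stores the $Q^r$ coefficients of $\xi_p$.
- Parity RS $j\in[r]$ stores the coefficients of $\eta_j=-\sum_p b_{jp}\xi_p$.

The polynomial $\eta_j$ has degree $s$ in $\mathbf b_j$, so it has $Q^r(2s-1)/s$ coefficients. The storage per video symbol is therefore
$$1+r(2s-1)/s^2\ \le\ 1+2r/s. \tag{3}$$
For $s=1$ this is replication.

### B. Cache Usage

Suppose that user $k$ is scheduled with $r$ other users. Let $H_1\in\mathbb C^{r\times s}$ and $H_2\in\mathbb C^{r\times r}$ be their channels from the systematic and parity RSs. For a phase index $z\in[s]$, put
$$\Omega_z=\operatorname{diag}(\omega^{z},\omega^{2z},\dots,\omega^{sz}),\qquad \omega=e^{2\pi i/s},\qquad B=H_2^{-1}H_1\Omega_z .$$
Each RS substitutes the rows of $B$ for $\mathbf b_1,\dots,\mathbf b_r$ in its own polynomial. The systematic RSs send $\Omega_z\xi(B)$, and the parity RSs send $\eta(B)=-B\xi(B)$. The other $r$ users receive
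$$H_1\Omega_z\xi(B)-H_2B\xi(B)=0 .$$
If $(\mathbf g_1,\mathbf g_2)$ is the channel of user $k$ from these RSs, then user $k$ receives
$$(\mathbf g_1\Omega_z-\mathbf g_2B)\,\xi(B). \tag{4}$$
Adding such signals for all $r+1$ scheduled users satisfies (2).

### C. Scheduling

To decode a block, a user needs $n_0$ independent forms (4). We obtain them in one of two ways.

**Mode A (varying the users).** Take $r+1$ disjoint classes of $Q$ users. Within one slot, schedule every group containing one user from each class, once for each $z\in[s]$.

**Mode B (varying the slot).** Schedule the same $r+1$ users in each of $Q^r$ slots, once for each $z\in[s]$.

**Theorem 2 (Achievable gain).** *Let $r+s\le N$ and $t\ge1+r(2s-1)/s^2$. The gain $r+1$ is achievable, with equal cache sizes, in each of the following cases:*

1. *$K\ge(r+1)Q$, using Mode A;*
2. *$K\ge r+1$ and $T\ge2Q^r$, using Mode B.*

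The proof is in Appendix A.

**Example 2 (Gain within one slot).** Take $s=2$ and $r=12$, so that $Q=2$ and $t=10$. With $N\ge14$ and $K\ge26$, the RSs alone serve 13 users at a time, and every segment is delivered in the slot in which it is due. Ten replicas on the RSs serve 10 users at a time.

## V. Upper Bound for All Linear Caches

We first bound the number of cached signals that can be nulled at one group of users. We then sum over groups and slots.

### A. Dimension of the Zero-Forcing Space

**Definition 2 (Spread caches).** Subspaces $U_1,\dots,U_N$ of a finite-dimensional space $V$ are *$\theta$-spread* if
$$\sum_m\dim(U_m\cap W)\le\theta\dim W$$
for every subspace $W\subseteq V$.

Informally, no part of the content is stored more than $\theta$ times. For $H\in\mathbb C^{r\times N}$, define
$$\mathcal Z(H)=\Big\{f\in U_1\times\dots\times U_N:\ \sum_mh_{jm}f_m=0\ \text{ for all } j\in[r]\Big\}.$$

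**Theorem 3 (Dimension of the ZF space).** *Let $U_1,\dots,U_N$ be $\theta$-spread with $\theta\ge1$. Let $r$ be a positive integer with $r\ge4000\,\theta\ln(2eN/r)$. Then, for almost every $H\in\mathbb C^{r\times N}$,*
$$\dim\mathcal Z(H)\le e^{-r^2/(1000\,\theta)}\sum_m\dim U_m .$$

The proof, in Appendix D, uses two lemmas. The first converts the dimension condition into a norm inequality.

**Lemma 1 (Choice of inner product).** *If $U_1,\dots,U_N$ are $\theta$-spread with $\theta\ge 1$, then $V$ has an inner product such that, with $\gamma=2\theta$,*
$$\Big\|\sum_mu_m\Big\|^2\le\gamma\sum_m\|u_m\|^2 \tag{5}$$
*for every Hilbert space $\mathcal H$ and all $u_m\in U_m\otimes\mathcal H$.*

The proof is in Appendix B.

The second lemma says that precoders which are low-degree polynomials in the channel cannot cancel interference. Let $\mathcal F$ be the Fock space of polynomials in variables $x_{jm}$, $j\in[r]$, $m\in[N]$. Its inner product makes multiplication by $x_{jm}$, written $a_{jm}^\dagger$, the adjoint of $a_{jm}=\partial/\partial x_{jm}$.

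**Lemma 2 (Low-degree precoders).** *Assume (5) with $\gamma\ge1$. For each $m$, let $\phi_m\in U_m\otimes\mathcal F\otimes\mathcal H$ have degree at most $d$ in the variables of column $m$, and total degree at most $D$. If $\gamma(d+2D/r)\le r/36$, then*
$$\frac{3r}4\sum_m\|\phi_m\|^2\le\sum_{j=1}^r\Big\|\sum_ma_{jm}^\dagger\phi_m\Big\|^2\le\frac{5r}4\sum_m\|\phi_m\|^2 .$$

The proof is in Appendix C.

To prove Theorem 3, we expand a ZF precoder in Hermite polynomials of $H$. By Lemma 2, each low-degree component must be offset by larger components of higher degree. When the degree in one column reaches order $r/\theta$, we eliminate that column at the cost of one equation. This can be done $r/2$ times, which gives order $r^2/\theta$ steps of geometric growth.

### B. Consequence for Video Playback

**Theorem 4 (Upper bound).** *Consider the model of Section II with $1\le t\le N$ and $F\ge8T$. Let*
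$$\Lambda=M+t\ln\frac{e\max\{N,K\}}t+\sqrt{t\ln T},$$
*and suppose that $Kn/\nu\ge2^{20}\Lambda$. Then, for every placement satisfying (1) and almost every channel realization, there is a request profile for which every schedule misses at least half of the segments due in the first $8T$ slots. In particular, $G^*\le2^{20}\Lambda$.*

The proof is in Appendix E.

**Remark 2 (General linear receivers at full gain).** Consider a linear scheme that delivers $E$ segments to every user in each epoch of $E$ slots, using arbitrary receive filters within the epoch. If its gain is $K$, then $\nu=n$. The $En$ forms that a user receives must then span an $En$-dimensional subspace of its own video, so none of them contains interference. Such a scheme satisfies (2), and Theorem 4 applies to it with $T=2E$.

**Remark 3 (Multi-antenna RSs).** An RS with $A$ antennas can be treated as $A$ RSs with the same cache. Theorem 4 then holds with $(N,t)$ replaced by $(AN,At)$. We do not claim that the resulting dependence on $A$ is tight.

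## VI. Implementation Considerations

### A. Storage and Signaling

Up to sign, every cached symbol in Section IV is a sum of at most $s$ video symbols. With QAM symbols it needs only $O(\log s)$ more bits than a video symbol, so (3) is also the storage ratio in bits at high SNR. The placement does not depend on the requests or on the fading distribution. During delivery, the RSs need the schedule and the current channel of the scheduled users, but no payload.

### B. Limitations

A block has $sQ^r$ symbols. Mode A needs no buffering across slots, but it does need slots with very many channel uses. The constants in Theorem 1 have not been optimized, and the theorem should be read as a scaling law.

Outside the case in Remark 2, the upper bound does not cover receivers that cancel aligned interference across channel uses. It also does not cover nonlinear schemes such as real interference alignment.

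## VII. Conclusion

We have found the order of the optimal gain of cache-enabled ZF CoMP with linear caches, single-antenna RSs and finite playback buffers. Coding improves the contribution of the caches by a factor of order $\ln(eK/t)$ within a single slot, because changing the group of scheduled users supplies new interpolation points. In this model, no linear cache can do better in order unless the buffer is exponentially long in the number of library copies.

## Appendix

### A. Proof of Theorem 2

*Decodability.* Fix a user. In either mode, its received forms are indexed by $(x,z)\in[Q]^r\times[s]$. In Mode A, $x$ lists the scheduled members of the other $r$ classes. In Mode B, $x$ labels the slot. The determinant of these $n_0$ forms is a rational function of the channel coefficients. By Assumption 1, it suffices to find one channel at which it is defined and nonzero.

Choose $\beta_1,\dots,\beta_Q\in\mathbb C^s$ such that a homogeneous polynomial of degree $s-1$ is determined by its values at these points. Give the fixed user the channel $\mathbf g_1=(1,\dots,1)$, $\mathbf g_2=0$. At index $x$, give the $j$-th other user the channel $(\beta_{x_j},\mathbf e_j)$. This assignment is consistent in Mode A because $(j,x_j)$ identifies the user. It is consistent in Mode B because each $x$ has its own slot.

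Now $H_2=I$, and (4) becomes
$$\sum_p\omega^{zp}\,\xi_p(\beta_{x_1}\Omega_z,\dots,\beta_{x_r}\Omega_z).$$
Since $\Omega_z$ is invertible, the points $\beta_i\Omega_z$ also form an interpolation set. For each $z$, interpolating in one $\mathbf b_j$ at a time recovers the polynomial $\sum_p\omega^{zp}\xi_p$. An inverse Fourier transform in $z$ then recovers every $\xi_p$.

*Load balancing.* Put $(w,E)=((r+1)Q,\,1)$ in Mode A and $(w,E)=(r+1,\,Q^r)$ in Mode B. One run of the mode delivers a block to each of $w$ users. It takes $wn_0/(r+1)$ channel uses, spread evenly over $E$ slots.

Let $F$ be a multiple of $E$, and divide each video into frames of $E$ segments. Set $n=Nwn_0/E$, so that a frame has $Nw$ blocks. Assign $w$ blocks of each frame to each of the $N$ cyclic intervals of $r+s$ RSs. The caches then have equal sizes, and (3) gives (1).

In an epoch of $E$ slots, perform one run for each pair consisting of an RS interval and one of the $K$ cyclic intervals of $w$ users. Every user lies in $w$ user intervals, so it receives a whole frame. We have $\nu=NKwn_0/((r+1)E)$, and hence $Kn/\nu=r+1$.

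*Buffers.* In Mode A, each segment is delivered in the slot in which it is due. In Mode B, a user begins each epoch holding the rest of its current frame and all of the next one. During the epoch it receives the frame after these. It receives $n$ forms and discards $n$ forms per slot, so it never stores more than $2En\le Tn$ forms. ∎

### B. Proof of Lemma 1

We adapt the variational argument of [14]. Identify $V$ with $\mathbb C^v$, and let the columns of $B_m$ be a basis of $U_m$. For Hermitian matrices $0\prec A\preceq I$, define
$$\Psi(A)=\sum_m\ln\det(B_m^\dagger AB_m)-\theta\ln\det A .$$

We first show that $\Psi$ is bounded below. Write $A=O\operatorname{diag}(\mu_1,\dots,\mu_v)O^\dagger$ with $O$ unitary and $\mu_1\le\dots\le\mu_v\le\mu_{v+1}:=1$. Let $W_i$ be the span of the first $i$ columns of $O$, and put
$$I_m=\{i:\ U_m\cap W_i\ne U_m\cap W_{i-1}\}.$$
An echelon basis of $U_m$ shows that the minor $c_m(O)$ of $O^\dagger B_m$ on the rows $I_m$ is nonzero. The spread condition gives $\sum_m|I_m\cap[i]|\le\theta i$. Summing by parts,
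$$\sum_m\sum_{i\in I_m}\ln\mu_i=-\sum_{i=1}^v\ln\frac{\mu_{i+1}}{\mu_i}\sum_m|I_m\cap[i]|\ \ge\ \theta\ln\det A .$$
The Cauchy–Binet formula now gives $\Psi(A)\ge\sum_m\ln|c_m(O)|^2$.

The same index sets can be used for all unitary matrices near $O$, and there the minors stay away from zero. By compactness of the unitary group, $\inf\Psi>-\infty$.

Choose $A$ with $\Psi(A)<\inf\Psi+\theta(1-\ln2)$. Use the inner product $x^\dagger Ay$, and let $P_m$ be the orthogonal projection onto $U_m$. Suppose that a unit vector $y$ has $\sum_m\|P_my\|^2>2\theta$. Then $A'=A-\frac12Ayy^\dagger A$ satisfies $0\prec A'\preceq I$ and
$$\Psi(A')-\Psi(A)=\sum_m\ln\big(1-\tfrac12\|P_my\|^2\big)+\theta\ln2<-\theta(1-\ln2).$$
This contradicts the choice of $A$, so $\sum_mP_m\preceq\gamma I$. The summation map $\bigoplus_mU_m\to V$ therefore has squared norm at most $\gamma$. Tensoring with $\mathcal H$ gives (5). ∎

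### C. Proof of Lemma 2

Define an operator $J$ on $\mathbb C^N\otimes\mathcal F$ by its entries
$$J_{lm}=\sum_ja_{jm}^\dagger a_{jl}.$$
The commutation relations give, for every $\phi=(\phi_m)$,
$$\sum_j\Big\|\sum_ma_{jm}^\dagger\phi_m\Big\|^2=\langle\phi,(r+J)\phi\rangle. \tag{6}$$
Thus $J$ is Hermitian and $J\succeq-r$. Every operator inverted below preserves total degree, so the inverses are taken in finite dimension.

*Step 1: a resolvent identity.* Define $\Xi$ on $\mathbb C^r\otimes\mathcal F$ by $\Xi_{jj'}=\sum_ma_{j'm}^\dagger a_{jm}$. The degree-$i$ part of $\mathcal F$ is the symmetric subspace of $(\mathbb C^r\otimes\mathbb C^N)^{\otimes i}$. On it, $\Xi$ is the sum of the $i$ transpositions that exchange the extra factor $\mathbb C^r$ with one of the other factors $\mathbb C^r$.

This sum is a Jucys–Murphy element. In the irreducible representation given by a Young diagram, its eigenvalues are contents (column index minus row index) of cells of the diagram [16]. By Schur–Weyl duality, only diagrams with at most $r$ rows occur here. Hence $\Xi\succeq-r$, and $\rho=(2r+\Xi)^{-1}$ satisfies $0\preceq\rho\preceq1/r$.

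Put
$$X_{lm}=\sum_{j,j'}a_{jm}^\dagger\,\rho_{jj'}\,a_{j'l},\qquad Z=\sum_mX_{mm}.$$
Then $X_{mm}\succeq0$. On polynomials of degree at most $D$ we have $0\preceq Z\preceq D/r$, and the hypothesis implies $D/r\le r$.

The entries of $J$ commute with those of $\Xi$, and hence with those of $\rho$. Moreover,
$$[J_{li},a_{jm}^\dagger]=\delta_{lm}a_{ji}^\dagger,\qquad \sum_iJ_{li}\,a_{j'i}=\sum_{j''}\Xi_{j'j''}\,a_{j''l}.$$
Using these relations and $\rho\,\Xi=I-2r\rho$, we get
$$(JX)_{lm}=\delta_{lm}Z+\sum_{j,j''}a_{jm}^\dagger(\rho\,\Xi)_{jj''}a_{j''l}=\delta_{lm}Z+J_{lm}-2rX_{lm}.$$
Equivalently, $(2r+J)(I-X)=I\otimes(2r-Z)$. This is an operator form of a relation familiar from Kerov's transition measure of a Young diagram (see [17]).

The diagonal entries of the resolvent are therefore
$$[(2r+J)^{-1}]_{mm}=(2r-Z)^{-1}-X_{mm}(2r-Z)^{-1}.$$
The last product is Hermitian, because the other two terms are. Its two positive semidefinite factors therefore commute, so the product is positive semidefinite. On degrees at most $D$, it follows that
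$$[(2r+J)^{-1}]_{mm}\preceq(2r-D/r)^{-1}. \tag{7}$$

*Step 2: using (5).* Let
$$g=J^2(2r+J)^{-1}=J-2r+4r^2(2r+J)^{-1}\succeq0 .$$
The operator $J_{mm}$ measures the degree in column $m$. By (7),
$$\langle\phi_m,g_{mm}\phi_m\rangle\le\Big(d+\frac{2D}{2r-D/r}\Big)\|\phi_m\|^2\le(d+2D/r)\|\phi_m\|^2 .$$
Normalize $\|\phi\|=1$. The operator $g^{1/2}$ acts trivially on $V$, so $g^{1/2}(\mathbf e_m\otimes\phi_m)$ still has its $V$-factor in $U_m$. By (5),
$$\langle\phi,g\phi\rangle=\Big\|\sum_mg^{1/2}(\mathbf e_m\otimes\phi_m)\Big\|^2\le\gamma(d+2D/r)\le r/36 .$$
Let $y=\langle\phi,J\phi\rangle$. The Cauchy–Schwarz inequality gives
$$y^2\le\langle\phi,(2r+J)\phi\rangle\,\langle\phi,g\phi\rangle\le(2r+y)\,r/36 .$$
Hence $-2r/9\le y\le r/4$, and the lemma follows from (6). ∎

### D. Proof of Theorem 3

If $r\ge N$, then $\mathcal Z(H)=0$ for almost every $H$. Assume $r<N$. Outside a proper algebraic set, $\dim\mathcal Z(H)$ has a constant value $z_0$. We may therefore let $H$ have i.i.d. $\mathcal{CN}(0,1)$ entries.

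Use the inner product of Lemma 1, and give $U_1\times\dots\times U_N$ the direct-sum inner product. Put
$$\kappa=\frac{2eN}r,\qquad\lambda=\frac1{16e\kappa},\qquad d=\Big\lfloor\frac r{216\gamma}\Big\rfloor,\qquad p=d\Big\lfloor\frac r2\Big\rfloor .$$
Since $\kappa>2e$ and $r\ge2000\gamma\ln\kappa$, we have
$$d\ge\frac r{250\gamma}\ge8\ln\kappa,\qquad \lambda\ge\kappa^{-4}. \tag{8}$$
There are at most $\kappa^{r/2}$ sets $S\subseteq[N]$ with $|S|\le r/2$. Write $H_S$ for the submatrix with columns in $S$.

*Step 1: a well-conditioned event.* Let $\mathcal E$ be the event that $H_S^\dagger H_S\succeq\lambda r$ for all $S$ with $1\le|S|\le r/2$.

Fix $S$ and put $w=r-|S|$. By [18], the expected number of eigenvalues of $H_S^\dagger H_S$ has density
$$\sum_{i=0}^{|S|-1}\frac{i!}{(i+w)!}\,[L_i^{w}(y)]^2\,y^we^{-y},$$
where the $L_i^w$ are Laguerre polynomials. They satisfy $|L_i^w(y)|\le\binom{i+w}ie^{y/2}$ for $y\ge0$ [19, 22.14.13]. The density is thus at most $\binom r{w+1}y^w/w!$.

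Since $w\ge r/2$, the probability of an eigenvalue below $\lambda r$ is at most
$$2^r\frac{(\lambda r)^{w+1}}{(w+1)!}\le(8e\lambda)^{r/2}=(2\kappa)^{-r/2}.$$
A union bound gives $\Pr[\mathcal E]\ge1/2$.

*Step 2: Hermite components of a ZF precoder.* The complex Hermite expansion [20] identifies the square-integrable functions of $H$ with the completion of $\mathcal F\otimes\mathcal F$. The annihilation operators of the two factors are $a_{jm}=\partial/\partial h_{jm}$ and $b_{jm}=\partial/\partial\bar h_{jm}$. Multiplication by $h_{jm}$ is $a_{jm}^\dagger+b_{jm}$.

For $S\subseteq[N]$ and integer vectors $\alpha,\beta$, define an orthogonal projection $\Pi_S^{\alpha,\beta}$ as follows. In every column $m\notin S$ it selects degree $\alpha_m$ in the first factor and degree $\beta_m$ in the second. It places no condition on the columns in $S$, so it commutes with multiplication by functions of $H_S$. A negative selected degree gives the zero projection.

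Let $f(H)\in\mathcal Z(H)$ be measurable, polynomially bounded, and zero outside $\mathcal E$. Norms of functions are $L^2$ norms. For $\alpha\in\{0,\dots,d\}^N$ with $|\alpha|:=\sum_m\alpha_m\le p$, define
$$S(\alpha)=\{m:\alpha_m=d\},\qquad f_m^\alpha=\Pi_{S(\alpha)}^{\alpha-\mathbf e_m,\ \alpha}f_m .$$
Note that $|S(\alpha)|\le r/2$.

Fix $\alpha$ with $|\alpha|<p$, and write $S=S(\alpha)$. For $m\notin S$, put $\psi_m=\Pi_S^{\alpha,\ \alpha+\mathbf e_m}f_m$. Since $S(\alpha+\mathbf e_m)\supseteq S$, we have $\|\psi_m\|\le\|f_m^{\alpha+\mathbf e_m}\|$.

Apply $\Pi_S^{\alpha,\alpha}$ to the equation $\sum_mh_{jm}f_m=0$. This gives
$$\sum_{m\in S}h_{jm}f_m^\alpha+\sum_{m\notin S}a_{jm}^\dagger f_m^\alpha=-\sum_{m\notin S}b_{jm}\psi_m=:\zeta_j . \tag{9}$$
We have $\sum_j\|b_{jm}\psi_m\|^2=(\alpha_m+1)\|\psi_m\|^2\le d\,\|\psi_m\|^2$. By (5),
$$\|\zeta\|^2\le\gamma d\sum_{m\notin S}\|f_m^{\alpha+\mathbf e_m}\|^2. \tag{10}$$

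*Step 3: one step of growth.* Lemma 2 applies with $D=p$ and any number of rows $r'\in[r/2,r]$, because
$$\gamma(d+2p/r')\le3\gamma d\le r'/36 .$$

Condition on $H_S$. Multiply the $r$ equations (9) by a unitary matrix whose first $r'=r-|S|$ rows annihilate $H_S$. The rotated operators $a_{jm}^\dagger$ obey the same commutation relations and define the same column degrees. The first sum in (9) disappears from the first $r'$ equations.

Apply Lemma 2 to these equations, placing the remaining rows and the second Fock factor in $\mathcal H$. After averaging over $H_S$,
$$\sum_{m\notin S}\|f_m^\alpha\|^2\le\frac8{3r}\|\zeta\|^2. \tag{11}$$

Now use the upper bound of Lemma 2 with all $r$ rows. Together with (11), it shows that the second sum in (9), as a vector indexed by $j$, has squared norm at most $\frac{10}3\|\zeta\|^2$. The first sum therefore has squared norm at most
$$\big(1+\sqrt{10/3}\big)^2\|\zeta\|^2\le8\|\zeta\|^2 .$$
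Each $f_m^\alpha$ vanishes unless $H_S^\dagger H_S\succeq\lambda r$, because $f$ does. Hence
$$\lambda\sum_{m\in S}\|f_m^\alpha\|^2\le\frac8r\|\zeta\|^2 .$$
Add this to (11), and use (10) with $11\gamma d/r\le e^{-2}$. We obtain
$$\sum_{m\notin S}\|f_m^\alpha\|^2+\lambda\sum_{m\in S}\|f_m^\alpha\|^2\le e^{-2}\sum_{m\notin S}\|f_m^{\alpha+\mathbf e_m}\|^2. \tag{12}$$

*Step 4: iteration.* Define
$$Y_i=\sum_{|\alpha|=i}\ \sum_m\lambda^{-|S(\alpha)\setminus\{m\}|}\,\|f_m^\alpha\|^2 .$$
Multiply (12) by $\lambda^{-|S(\alpha)|}$ and sum over $|\alpha|=i$. The left side becomes $Y_i$. On the right side, the map $(\alpha,m)\mapsto(\alpha+\mathbf e_m,m)$ is injective, and $S(\alpha+\mathbf e_m)\setminus\{m\}=S(\alpha)$. Thus $Y_i\le e^{-2}Y_{i+1}$ for $i<p$.

For fixed $S$ and $m$, the functions $f_m^\alpha$ with $S(\alpha)=S$ are projections of $f_m$ onto mutually orthogonal subspaces. Therefore $Y_p\le(\kappa/\lambda)^{r/2}\|f\|^2$, and
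$$Y_1\le\varepsilon\|f\|^2,\qquad\varepsilon=e^{-2(p-1)}(\kappa/\lambda)^{r/2}. \tag{13}$$

*Step 5: from decay to dimension.* Let $P(H)$ be the orthogonal projection onto $\mathcal Z(H)$. Fix $j$, $m$ and a unit vector $u$ in the $m$-th summand $U_m$. Put
$$v(H)=\bar h_{jm}u,\qquad f=1_{\mathcal E}\,Pv .$$
The function $v$ has norm one and lies in the range of $\Pi_\emptyset^{0,\mathbf e_m}$. Also $S(\mathbf e_m)=\emptyset$, because $d\ge2$. By (13),
$$\|f\|^2=\langle v,f\rangle\le\|f_m^{\mathbf e_m}\|\le\sqrt{Y_1}\le\sqrt\varepsilon\,\|f\| .$$
So $\|f\|^2\le\varepsilon$.

Sum this inequality over all $j$, all $m$, and an orthonormal basis of each $U_m$. On $\mathcal E$, every column of $H$ has squared norm at least $\lambda r$, and $\operatorname{tr}P=z_0$ almost surely. Hence
$$\tfrac12\lambda r\,z_0\le r\varepsilon\sum_m\dim U_m .$$
Finally, $2p\ge d(r-1)$ and (8) give
$$\frac{2\varepsilon}\lambda\le2e^2\kappa^{4+5r/2}e^{-d(r-1)}\le\kappa^{3r}e^{-7dr/8}\le e^{-dr/2}\le e^{-r^2/(1000\theta)} .$$
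This proves the theorem. ∎

### E. Proof of Theorem 4

Put
$$\theta=32t,\qquad r=\lceil128000\Lambda\rceil,\qquad\delta=e^{-r^2/(1000\theta)},\qquad\Delta=tnLF .$$
Since $r\ge2t$, we have $t\ln(2eN/r)\le\Lambda$. So $r$ satisfies the hypothesis of Theorem 3. We also have
$$8T\binom K{r+M}\delta\le\frac1\theta. \tag{14}$$
This is trivial if $r+M>K$. Otherwise,
$$\ln\binom K{r+M}\le2r\ln\frac{eK}t\le\frac{2r\Lambda}t,\qquad\ln(8T\theta)\le\ln T+6t\le\frac{7\Lambda^2}t .$$
The sum of these bounds is at most $3r\Lambda/t\le r^2/(32000t)$, which proves (14).

*Step 1: a random request profile.* In each video mark $\lfloor F/(8T)\rfloor\ge F/(16T)$ disjoint windows of $8T$ consecutive segments. Let $V_w$ be the space of forms of window $w$. Give the users distinct videos uniformly at random, and start each user at the beginning of an independent, uniformly chosen window.

Fix a user $k$, and condition on the set of videos requested by the other users. Let $V_0$ be the sum of the spaces of those videos. The window of user $k$ is then uniform over at least $LF/(32T)$ windows, because $L\ge2K$.

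*Step 2: removing heavily replicated content.* Choose a subspace $W\supseteq V_0$, depending only on $V_0$ and the placement, that maximizes
$$\sum_m\dim(U_m\cap W)-\theta\dim(W/V_0).$$
The maximum is nonnegative, so $\dim(W/V_0)\le\Delta/\theta$.

Let $\bar U_m$ be the image of $U_m$ in $V/W$. For every $W'\supseteq W$,
$$\dim\big(\bar U_m\cap(W'/W)\big)=\dim(U_m\cap W')-\dim(U_m\cap W).$$
By maximality of $W$, the subspaces $\bar U_m$ are $\theta$-spread.

*Step 3: large groups deliver few dimensions.* Call a channel use *crowded* if $|\mathcal G|>r+M$. If user $k$ takes part in a crowded use, then $\mathcal G$ contains a set $\mathcal R$ of $r+M$ other users. By (2), the image $\bar{\mathbf x}$ of the signal modulo $W$ satisfies
$$\mathbf h_{k'}(\tau)\,\bar{\mathbf x}=0\qquad\text{for all }k'\in\mathcal R. \tag{15}$$

The BS columns of this system have rank $M$ almost surely, so the RS entries of $\bar{\mathbf x}$ determine its BS entries. Eliminating the BS entries leaves $r$ equations whose $r\times N$ coefficient matrix has a density. By Theorem 3, the solutions of (15) in $(V/W)^M\times\prod_m\bar U_m$ form a space of dimension at most $\delta\Delta$.

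There are finitely many choices of $k$, $V_0$, $\mathcal R$ and $\tau\le8T$. For almost every channel realization, this bound therefore holds for all of them. Fix such a realization.

Let $\mathcal Y\subseteq V$ be the preimage of the span of all $\mathbf h_k(\tau)\bar{\mathbf x}$, taken over all $\tau\le8T$, all $\mathcal R$, and all these solutions. Under every schedule, $\mathcal Y$ contains every form that user $k$ receives in a crowded use during the first $8T$ slots. By (14),
$$\dim(\mathcal Y/V_0)\le\frac{2\Delta}\theta=\frac{nLF}{16}.$$

The space $\mathcal Y$ does not depend on the window requested by user $k$. The spaces $V_w$ of the possible windows are independent modulo $V_0$, so $\sum_w\dim(\mathcal Y\cap V_w)\le\dim(\mathcal Y/V_0)$. For the random window $w$ of user $k$, this gives
$$\mathbb E\big[\dim(\mathcal Y\cap V_w)\big]\le2Tn. \tag{16}$$

*Step 4: counting played segments.* For each profile, take a schedule that plays the largest number of segments in the first $8T$ slots. Let $A_k$ be the number that user $k$ plays, and let $\nu_k$ be the number of its channel uses in these slots that are not crowded.

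Every form available to user $k$ lies in the sum of $B_k(0)$, $\mathcal Y$, and the span of $\nu_k$ further forms. Hence
$$nA_k\le Tn+\nu_k+\dim(\mathcal Y\cap V_w).$$
Moreover, $\sum_k\nu_k\le8T\nu(r+M)$. Using (16),
$$\frac{\mathbb E\sum_kA_k}{8TK}\le\frac18+\frac{r+M}{Kn/\nu}+\frac14\le\frac12 ,$$
because $8(r+M)\le2^{20}\Lambda\le Kn/\nu$. Some profile therefore has at least half of its due segments missed.

There are finitely many profiles, so one of them fails on a set of channels of positive probability. The gain $Kn/\nu$ is thus not achievable. ∎

### F. Proof of Theorem 1

*Upper bound.* Since $K\ge N$, Theorem 4 bounds $G^*$ by $2^{20}$ times the second term in $\Gamma$. It remains to show that $G^*\le M+N$.

Let the users request distinct videos from their first segments. Suppose that a group contains user $k$ and at least $M+N$ others. The channels of the others have rank $M+N$ almost surely. By (2), every entry of $\mathbf x$ then lies in the sum of their video spaces, so user $k$ receives the zero form.

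Each channel use therefore gives nonzero forms to at most $M+N$ users. This implies $KFn\le KTn+F\nu(M+N)$. Letting $F\to\infty$ gives $G^*\le M+N$.

*Lower bound.* The BS alone achieves gain $M$ by serving cyclic intervals of $M$ users. For the RSs, put
$$s_0=\min\Big\{\frac Nt,\ \max\Big\{1+\log_8\frac Kt,\ \sqrt{\frac{\log_2T}t}\Big\}\Big\},\qquad s=\lfloor s_0\rfloor,\qquad r=\Big\lceil\frac{ts}4\Big\rceil-1 .$$
Then $s\ge\max\{1,s_0/2\}$ and $r<ts/4$. Since $t\ge2$, we have $1+2r/s\le t$ and $r+s\le ts\le N$. One of the following two cases holds.

- If $s\le1+\log_8(K/t)$, then $(r+1)Q\le ts\,4^{s-1}\le t\,8^{s-1}\le K$, and Mode A applies.
- If $ts^2\le\log_2T$, then $2Q^r\le2^{1+ts^2/2}\le T$ and $r+1\le N\le K$, so Mode B applies.

By Theorem 2, $G^*\ge r+1\ge ts_0/8$. Since $1+\log_8y\ge\frac13\ln(ey)$ for $y\ge1$,
$$ts_0\ge\tfrac14\min\big\{N,\ t\ln(eK/t)+\sqrt{t\ln T}\big\}.$$
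Hence $\Gamma\le M+32G^*\le33G^*$. ∎
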